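# Inductive Coherence on Sampled Patterns: Forced Probabilities and Their Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive coherence asks a computable reasoner to obey the laws of probability along logical patterns that a deterministic polynomial-time machine can list. It does not require uncertainty: it can be met in barely superpolynomial time with the values 0 and 1 alone. We let the listing machine toss coins, and call the resulting criterion *sample coherence*. This criterion has no calibration or scoring requirement, yet it can force exact intermediate probabilities. For every language $L\in\mathsf{EXP}$ we construct a computation that outputs a decimal digit, with the following property. Every sample coherent reasoner either gives each digit probability tending to $1/10$ on sampled inputs or, used as an oracle, gives $L$ polynomial-size circuits at infinitely many lengths. Unconditionally, any sample coherent reasoner running in exponential time must use a dense set of probabilities. We also determine the cost of the criterion. A randomized reasoner can meet it with polynomial overhead over the listing machines' time bound if and only if infinitely-often one-way functions do not exist. With an NP oracle, this is always possible.

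## 1 Introduction

A reasoner that cannot afford to run a computation may still have to say how likely each output is. One way to constrain its answers is to ask for coherence: exclusive and exhaustive claims should receive probabilities that sum to one. Full coherence over arithmetic is uncomputable, and coherence in the limit says nothing about answers given before the computation has been run.

Garrabrant, Fallenstein, Demski and Soares (2016), henceforth GFDS, proposed *inductive coherence* to fill this gap. It requires the sums to be asymptotically correct along every sequence of provable partitions that can be listed in polynomial time. They constructed an inductively coherent approximation to a variant $P^*$ of the prior of Demski (2012).

GFDS close with a limitation. A reasoner that cannot compute a remote digit of $\pi$ ought to give probability $1/10$ to its being a 7, and nothing in their criterion appears to demand this. Other frameworks obtain such probabilities from a statistical test, a scoring rule or a betting criterion. Something of that kind may seem unavoidable, because a reasoner can be self-consistent while certain of the wrong digit.

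In this paper we show that, for suitably constructed computations, coherence conditions alone can force the value $1/10$ on a bounded reasoner. We make one change to the GFDS definition: the machine that lists the pattern may toss coins. We call the result *sample coherence* and prove the following.

1. **Forced probabilities.** For each $L\in\mathsf{EXP}$ there is a digit-valued computation such that every sample coherent scheme either assigns asymptotically $1/10$ to each digit on sampled inputs, or gives $L$ polynomial-size oracle circuits infinitely often (Theorem 2).
2. **An unconditional lower bound.** The values of any sample coherent scheme computable in exponential time are dense in $[0,1]$ (Theorem 3). In contrast, inductive coherence can be achieved with values in $\{0,1\}$ in barely superpolynomial time (Proposition 1).
3. **The cost.** Sample coherence against time $t$ can be achieved in randomized time polynomial in $t$ and the sentence length, for all constructible $t$, exactly when infinitely-often one-way functions do not exist. It can be achieved unconditionally with an NP oracle. In both cases the limit can be $P^*$ (Theorem 4).

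Under a standard circuit hardness assumption, the NP-oracle scheme falls on the $1/10$ side of the first result, as does every sample coherent scheme of comparable power (Corollary 1).

The forcing comes from two-prover proofs. To favor a digit on many inputs, a reasoner must favor particular answers of the provers. If it is mistaken about the statement being proved, those answers contradict one another on a random test. It can remain coherent only by spreading its mistaken belief thinly over the possible answers.

Section 2 defines sample coherence and proves the lower bounds. Section 3 constructs the scheme. We end with limitations and open problems.

**Other Related Work.** Garrabrant et al. (2015) obtain limiting frequencies through a generalized Benford test. Logical inductors (Garrabrant, Benson-Tilsen, Critch, Soares and Taylor 2016) combine timely coherence with the learning of pseudorandom frequencies. Both properties follow from a betting criterion and concern deterministically generated sequences. Kosoy (2016) obtains probability $1/2$ for hard-core predicates by minimizing squared error. Our forcing theorems use only approximate additivity. The closest conceptual precedent we know is pseudo-calibration (Barak et al. 2016), which is motivated by the Bayesian behavior that sum-of-squares constraints impose on pseudo-distributions for planted clique.

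Paleka et al. (2025) test language models on sampled logical identities and repair forecasts by consulting related questions. Our algorithm has a similar shape. Kato (2026) relates coherence to calibration and observes that a coherent forecaster can be miscalibrated.

Without one-way functions, one can predict labels that are sampled together with their instances (Impagliazzo and Levin 1990; Hirahara and Nanashima 2023). This essentially covers samplers that know the truth values of their sentences. Our samplers need only know relations among sentences, which may themselves be undecidable.

Several of our tools are standard. Turning weights on answers into prover strategies is common in hardness of approximation (e.g., Håstad 2001), and our second-moment step resembles the leftover hash lemma. Our algorithm combines the GFDS priority construction, a stochastic relaxation method (cf. Agmon 1954), and local simulation in the manner of Parnas and Ron (2007).

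## 2 Sample Coherence

Fix a consistent, computably axiomatized theory $T\supseteq\mathsf{PA}$, and let $\mathcal L$ be the set of sentences of its language. As in GFDS, an *approximation scheme* $M$ computes a rational $M_n(\theta)\in[0,1]$ from $n$ and $\theta\in\mathcal L$. It *approximates* $P$ if $M_n(\theta)\to P(\theta)$ for every $\theta$.

Given a program for a total function $g$, we write $[g(x)=d]$ for the usual sentence expressing this equation, with binary numerals. The theory proves this sentence if it is true and refutes it otherwise. Hence $T$ proves every true Boolean combination of such sentences.

**Definition 1 (Sampler).** A *sampler* is a probabilistic machine that runs in polynomial time on input $1^n$. Its outputs for all $n$, computed from a common infinite tape of coins, form a *sampled sequence*.

For bounded random variables, write $Z_n\approx Z'_n$ if $\mathbb E|Z_n-Z'_n|\to0$.

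**Definition 2 (Sample Coherence).** A scheme $M$ is *sample coherent* if:

1. $M_n(\bot)\to0$.
2. $M_n(\phi_n)$ converges in probability whenever $\{\phi_n\}$ is sampled and, almost surely, $T\vdash\phi_n\to\phi_{n+1}$ for all $n$.
3. $M_n(\phi_n)+M_n(\psi_n)+M_n(\chi_n)\approx1$ whenever the triple is sampled and, with probability tending to one, $T$ proves that exactly one of its members holds.

It is sample coherent *against time $t$* if these conditions hold for samplers running in time $O(t(n))$.

Restricting to deterministic samplers gives exactly inductive coherence. That restriction forces no uncertainty, even on a fast reasoner. Call $t$ a *time bound* if $t(n)\ge n$ and $t(n)$ is computable in time polynomial in $t(n)$.

**Proposition 1.** *If the time bound $t$ eventually dominates every polynomial, there is a $\{0,1\}$-valued inductively coherent scheme computable in time $\mathrm{poly}(t(n)+|\theta|)$.*

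The proof is in Appendix A. The rest of this section shows that sample coherence behaves differently.

We will use only conditions 1 and 3, and only for samplers whose triples are always provable partitions. We let these samplers draw uniform elements of a fixed finite set. Simulating such draws with coins changes the output distribution by at most $2^{-n}$, which affects no limit.

**Lemma 1.** *Let $M$ be sample coherent and fix $K\geq1$. Suppose $(\theta_n,\theta^1_n,\dots,\theta^K_n)$ is sampled, and $T$ always proves that the $\theta^i_n$ are pairwise exclusive and that their disjunction is equivalent to $\theta_n$. Then*
$$M_n(\theta_n)\approx\sum_{i=1}^K M_n(\theta^i_n).$$
*Sampled refutable sentences have value $\approx0$, and sampled theorems have value $\approx1$.*

*Proof.* We follow the argument of GFDS for fixed partitions. For $K=2$, apply condition 3 to $(\theta^1_n,\theta^2_n,\neg\theta_n)$ and $(\theta_n,\bot,\neg\theta_n)$, and subtract. For $K=1$, take $\theta_n^2=\bot$. Larger $K$ follows by induction, merging the first $K-1$ sentences into their disjunction. A refutable sentence is equivalent to $\bot$, and a theorem forms a partition with $\bot,\bot$. ∎

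We need the following form of the scaled-up PCP theorem, $\mathsf{NEXP}=\mathsf{PCP}(\mathrm{poly},O(1))$ (Babai, Fortnow and Lund 1991; Arora et al. 1998). It is obtained by applying parallel repetition (Raz 1998) to the usual constraint-versus-variable game.

**Fact 1.** *For each $L\in\mathsf{EXP}$ there are a constant $C$ and two-prover games $\mathcal G(w,j)$, indexed by strings $w$ and integers $j\ge1$, with these properties.*

- *Each answer lies in $\Sigma_j=\{0,1\}^{Cj}$.*
- *In time $\mathrm{poly}(|w|+j)$ one can sample the questions $(u,v)$ and decide whether given answers $(a,b)$ are accepted.*
- *If $w\in L$, some strategies $A,B$ give accepted answers $(A(u),B(v))$ on every possible question pair.*
- *If $w\notin L$, every pair of strategies is accepted with probability at most $16^{-j}$.*

By averaging, the last bound also holds for randomized strategies.

An *exponential-time stream* assigns to each string $y$ an infinite binary sequence $F(y)$, whose first $j$ bits $F_j(y)$ can be computed in time $2^{\mathrm{poly}(|y|+j)}$. Fix any program for $F$, and put
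$$\kappa(y,z)=[F_{|z|}(y)=z].$$
For a scheme $M$ and sampled inputs $Y_n$, the average credence in the correct first $j$ bits is
$$\lambda_{n,j}=\mathbb E\,M_n\big(\kappa(Y_n,F_j(Y_n))\big).$$
The next theorem says that all remaining credence must be divided evenly among the possible outputs of a second computation.

**Theorem 1.** *Let $F$ be an exponential-time stream, let $\{Y_n\}$ be sampled, and let $q\ge2$. There are a total computable function $D$ with values in $\mathbb Z_q$ and a sampled sequence $\{X_n\}$ such that, for every sample coherent $M$, every $d\in\mathbb Z_q$ and every fixed $j\ge1$,*
$$\mathbb E\left|M_n\big([D(X_n)=d]\big)-\frac1q\right|\le\lambda_{n,j}+2^{-j}+o(1).$$

*Proof.* **The computation.** Apply Fact 1 to the language $\{(y,z):z\text{ is a prefix of }F(y)\}$. Let $A(y,j,\cdot)$ and $B(y,j,\cdot)$ be the lexicographically first perfect pair of strategies for $\mathcal G((y,F_j(y)),j)$. Let them answer $0^{Cj}$ on strings that are not questions. Exhaustive search shows that $A$ and $B$ are total computable functions.

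To sample $X=X_n$, first draw $y=Y_n$. For every $1\le j\le\log_2 n$ and every $z\in\{0,1\}^j$, independently draw

- a question pair $(u_z,v_z)$ of $\mathcal G((y,z),j)$, and
- a uniformly random table $h_z:\Sigma_j^2\to\mathbb Z_q$.

The string $X$ records all these data. There are $O(n)$ tables with at most $n^{2C}$ entries each, so sampling takes polynomial time. Writing $z_j=F_j(y)$, define
$$D(X)=\sum_{1\le j\le\log_2n}h_{z_j}\big(A(y,j,u_{z_j}),\,B(y,j,v_{z_j})\big)\pmod q.$$
On malformed inputs, let $D$ be zero.

**The coherence constraints.** Fix $j$ and take $n\ge2^j$. Let $X^-$ be $X$ with the tables $h_z$ for $|z|=j$ erased and all questions retained. The sum of the terms of $D(X)$ other than the $j$th is a computable function $D^-(X^-)$.

For $z\in\{0,1\}^j$, $a,b\in\Sigma_j$ and $s\in\mathbb Z_q$, put
$$
\begin{aligned}
\alpha_z(a)&=M_n\big(\kappa(y,z)\wedge[A(y,j,u_z)=a]\big),\\
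\beta_z(b)&=M_n\big(\kappa(y,z)\wedge[B(y,j,v_z)=b]\big),\\
p_z(a,b,s)&=M_n\big(\kappa(y,z)\wedge[A(y,j,u_z)=a]\wedge[B(y,j,v_z)=b]\wedge[D^-(X^-)=s]\big).
\end{aligned}
$$
Also put $p_z(a,b)=\sum_sp_z(a,b,s)$ and $p_z=\sum_{a,b}p_z(a,b)$.

The number of these sentences does not depend on $n$, and a sampler can print them without evaluating $F$, $A$, $B$ or $D^-$. Lemma 1 therefore gives
$$\alpha_z(a)\approx\sum_bp_z(a,b),\qquad \beta_z(b)\approx\sum_ap_z(a,b),\tag{1}$$
$$p_z\approx M_n(\kappa(y,z)),\qquad \sum_zp_z\approx1,\tag{2}$$
$$M_n([D(X)=d])\approx\sum_zH_z,\quad\text{where }H_z=\sum_{a,b}p_z\big(a,b,d-h_z(a,b)\big).\tag{3}$$

Suppose $\mathcal G((y,z),j)$ rejects $(a,b)$ on the questions $(u_z,v_z)$. Then the sentence defining $p_z(a,b,s)$ is false: either $z\ne z_j$, or $A$ and $B$ are perfect strategies for this game. Consider the sampler that prints this sentence when $(a,b)$ is rejected and prints $\bot$ otherwise. Its output is always refutable, so
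$$\mathbf 1\{(a,b)\text{ is rejected}\}\;p_z(a,b)\approx0.\tag{4}$$

**Mistaken belief is diffuse.** By (1), (4) and nonnegativity,
$$\sum_{a,b}p_z(a,b)^2\le\sum_{(a,b)\text{ accepted}}\alpha_z(a)\beta_z(b)+\varepsilon_n,$$
where $\mathbb E|\varepsilon_n|\to0$. Divide $\alpha_z$ by $\max(1,\sum_a\alpha_z(a))$, and normalize $\beta_z$ in the same way. By (1) and (2), this changes the right side by $o(1)$ in mean.

For fixed $n,y,z$, the vector $\alpha_z$ depends only on $u_z$, and $\beta_z$ depends only on $v_z$. The normalized vectors thus define randomized strategies for the two provers, with any unused mass placed on a default answer. If $z\ne z_j$, these strategies are accepted with probability at most $16^{-j}$. Averaging over $y$ gives
$$\mathbb E\Big[\mathbf 1\{z\ne z_j\}\sum_{a,b}p_z(a,b)^2\Big]\le16^{-j}+o(1).\tag{5}$$

**Diffuse belief gives a uniform digit.** Condition on $X^-$. This fixes $z_j$ and every $p_z(a,b,s)$, while the entries $h_z(a,b)$ remain independent and uniform. The $(a,b)$ term of $H_z$ has mean $p_z(a,b)/q$ and lies in $[0,p_z(a,b)]$. Hence $H_z$ has conditional mean $p_z/q$ and conditional variance at most $\sum_{a,b}p_z(a,b)^2$. By (5) and Cauchy–Schwarz,
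$$\mathbb E\big[\mathbf 1\{z\ne z_j\}\,|H_z-p_z/q|\big]\le4^{-j}+o(1).$$

For $z=z_j$, both $H_z$ and $p_z/q$ lie in $[0,p_z]$, so they differ by at most $p_z$. By (2), $\mathbb E\,p_{z_j}=\lambda_{n,j}+o(1)$. Summing over the $2^j$ strings $z$, and using (2) and (3), proves the theorem. ∎

For $n\ge2$, the random tables make $D(X_n)$ uniformly distributed. So the probability singled out by coherence is also the true frequency.

To apply Theorem 1, we choose $F$ so that $\lambda_{n,j}$ can stay large only for a very powerful reasoner. We use locally list-decodable codes.

**Fact 2 (Sudan, Trevisan and Vadhan 2001).** *From the truth table of $f:\{0,1\}^n\to\{0,1\}$ one can compute, in time $2^{O(n)}$, a function $\hat f:\{0,1\}^{n'}\to\{0,1\}$, where $n'=O(n)$ is efficiently computable from $n$. If $g$ agrees with $\hat f$ on at least a $\frac12+\frac1n$ fraction of inputs, then $f$ has a circuit of size $\mathrm{poly}(n)$ with oracle gates for $g$.*

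**Theorem 2.** *Let $L\in\mathsf{EXP}$ and $q\ge2$. There are a total computable $D$ with values in $\mathbb Z_q$ and a sampled sequence $\{X_n\}$ such that every sample coherent $M$ satisfies at least one of the following.*

1. *$M_n([D(X_n)=d])\approx1/q$ for every $d\in\mathbb Z_q$.*
2. *For infinitely many $n$, the set $L\cap\{0,1\}^n$ has a circuit of size $\mathrm{poly}(n)$ with oracle gates for $M_n$. Any fixed $O(\log n)$-bit approximation of $M_n$ to within $1/n$ can serve as the oracle.*

*Proof.* Let $f$ be the characteristic function of $L\cap\{0,1\}^n$. Let $Y_n=(1^n,y_1,\dots,y_n)$, with the $y_i$ independent and uniform in $\{0,1\}^{n'}$. Put
$$F(Y_n)=\hat f(y_1)\cdots\hat f(y_n)000\cdots,$$
and let $F$ be zero on malformed inputs. Take $D$ and $X_n$ from Theorem 1.

Suppose the first alternative fails. Then for some $d$ and $\varepsilon>0$, the left side of the inequality in Theorem 1 is at least $2\varepsilon$ infinitely often. Fix $j\ge2/\varepsilon$. It follows that $\lambda_{n,j}\ge\varepsilon$ for infinitely many $n$. Consider a large such $n$.

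For $1\le i\le j$, Lemma 1 shows that the average credence in the correct first $i-1$ bits followed by the wrong $i$th bit is
$$\lambda_{n,i-1}-\lambda_{n,i}+o(1).$$
Credences are nonnegative, so $\lambda_{n,i}\ge\varepsilon-o(1)$ for every $i\le j$. The differences $\lambda_{n,i-1}-\lambda_{n,i}$ sum to at most 1, so one of them is at most $1/j\le\varepsilon/2$. For this $i$, the correct extension receives on average at least $\varepsilon/3$ more credence than the wrong one.

Let $z=F_{i-1}(Y_n)$. Predict that $\hat f(y_i)=1$ with probability
$$\tfrac12\Big(1+M_n(\kappa(Y_n,z1))-M_n(\kappa(Y_n,z0))\Big).$$
This prediction is correct with probability at least $\frac12+\frac\varepsilon6$. Using the approximate oracle loses $O(1/n)$.

By averaging, we can fix the predictor's coins and all $y_k$ with $k\ne i$ without reducing its success probability. This also fixes $z$. We obtain a polynomial-size oracle circuit that agrees with $\hat f$ on more than a $\frac12+\frac1n$ fraction of inputs. Fact 2 gives the second alternative. ∎

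For schemes running in exponential time, diagonalization removes the second alternative.

**Theorem 3.** *For all integers $c\ge1$ and $q\ge2$, there are a total computable $D$ with values in $\mathbb Z_q$ and a sampled sequence $\{X_n\}$ with the following property. Every sample coherent $M$ computable in time $O(2^{(n+|\theta|)^c})$ satisfies*
$$M_n([D(X_n)=d])\approx1/q\qquad\text{for every }d\in\mathbb Z_q.$$
*Consequently, the set of values taken by any such $M$ is dense in $[0,1]$.*

*Proof.* For $e\ge1$, let $M^e$ be the $e$th machine, stopped after $2^{(n+|\theta|)^{c+1}}$ steps. Give it the value 0 whenever it fails to output a rational in $[0,1]$. Every $M$ in the theorem agrees with some $M^e$ for all large $n$.

Take $Y_n=1^n$. For each $n$ and $e$, define nonnegative weights on binary strings by
$$\nu_e(\text{empty string})=1,\qquad \nu_e(z0)=\min\{\nu_e(z),\,M^e_n(\kappa(1^n,z0))\},\qquad \nu_e(z1)=\nu_e(z)-\nu_e(z0).$$
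Put $\nu=\sum_{e\le n}2^{-e}\nu_e$. Define $F(1^n)$ one bit at a time, always choosing an extension of least $\nu$-weight, and set $F(y)=F(1^{|y|})$. Each choice at least halves the weight, so
$$\nu_e(F_j(1^n))\le2^{e-j}\qquad(n\ge e).$$

The sentences $\kappa$ mention a program for $F$. The procedure above halts whichever program they mention, so the recursion theorem supplies a fixed point. Computing $F_j(1^n)$ takes $nj$ clocked runs on sentences of length $\mathrm{poly}(n+j)$, together with arithmetic on their outputs. Thus $F$ is an exponential-time stream. Take $D$ and $X_n$ from Theorem 1.

Suppose $M$ is sample coherent and eventually agrees with $M^e$. By Lemma 1, $M_n(\kappa(1^n,z))\to1$ when $z$ is empty. Also, for each fixed $z$,
$$M_n(\kappa(1^n,z))-M_n(\kappa(1^n,z0))-M_n(\kappa(1^n,z1))\to0.$$
Induction on $|z|$ gives $\nu_e(z)-M_n(\kappa(1^n,z))\to0$. There are finitely many strings of length $j$, so $\limsup_n\lambda_{n,j}\le2^{e-j}$. Letting $j\to\infty$ in Theorem 1 proves the first assertion.

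For $1\le a\le q$, Lemma 1 now gives $M_n\big(\bigvee_{d<a}[D(X_n)=d]\big)\approx a/q$. Since $q$ was arbitrary, the values of $M$ are dense. ∎

In particular, a reasoner restricted to "true" and "false", or to whole percentage points, cannot be sample coherent in exponential time.

## 3 A Sample Coherent Approximation Scheme

We now ask how much computation sample coherence needs when all probabilities are available. The GFDS scheme reports the probability that a randomized process outputs a sentence. We measure the cost of running such a process once.

**Definition 3 (Evaluator).** An *evaluator* for $M$ is a randomized algorithm that accepts $(1^n,\theta)$ with probability $M_n(\theta)$.

Polynomially many runs estimate $M_n(\theta)$ to within $1/n$ with high probability. Uniform errors of that size do not affect Definition 2.

A polynomial-time function $g$ is *infinitely-often one-way* if no probabilistic polynomial-time algorithm inverts it with inverse-polynomial probability at all large input lengths. Here the algorithm receives $1^N$ and $g(\rho)$ for uniform $\rho\in\{0,1\}^N$.

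**Theorem 4.** *The following are equivalent.*

- *(a) Infinitely-often one-way functions do not exist.*
- *(b) Some scheme with a polynomial-time evaluator is sample coherent against linear time.*
- *(c) For every time bound $t$, some scheme with an evaluator running in time $\mathrm{poly}(t(n)+|\theta|)$ is sample coherent against time $t$ and approximates $P^*$.*

*Moreover, (c) holds unconditionally if the evaluator may use an NP oracle.*

A time bound that eventually dominates all polynomials gives full sample coherence. An example is $t_0(n)=n^{\lceil\log_2\log_2(n+3)\rceil}$. Combining Theorems 2 and 4 gives the following result, under an assumption of the kind used in derandomization (Klivans and van Melkebeek 2002).

**Corollary 1.** *Suppose some $L\in\mathsf{EXP}$ requires SAT-oracle circuits of size at least $n^{\log n}$ at all large lengths. Consider the sample coherent schemes with NP-oracle evaluators running in time $\mathrm{poly}(t_0(n)+|\theta|)$. This class is nonempty, and there are a single computable digit function $D$ and sampled sequence $\{X_n\}$ such that all its members satisfy $M_n([D(X_n)=d])\approx1/10$ for $d=0,\dots,9$.*

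*Proof.* Theorem 4 shows that the class is nonempty. Apply Theorem 2 with $q=10$. Its circuits ask queries of polynomial length. By repeating the evaluator and fixing its coins, we obtain a SAT-oracle circuit of size $n^{O(\log\log n)}$ that approximates $M_n$ to within $1/n$ on all such queries. The second alternative of Theorem 2 would therefore contradict the assumption on $L$. ∎

The proof of Theorem 4 uses three known results. The reductions in the first two work length by length, which gives the forms stated here.

**Fact 3.**

1. (Håstad, Impagliazzo, Levin and Luby 1999.) *If (a) fails, there is a polynomial-time generator $G:\{0,1\}^k\to\{0,1\}^{2k}$ whose output no probabilistic polynomial-time algorithm distinguishes from uniform with advantage at least $1/2$ at all large $k$.*
2. (Impagliazzo and Luby 1989.) *If (a) holds, every polynomial-time $g$ has a probabilistic polynomial-time inverter $I$ with the following property. For all large $N$ and uniform $\rho\in\{0,1\}^N$, the pairs $(g(\rho),\rho)$ and $(g(\rho),I(1^N,g(\rho)))$ have statistical distance at most $1/N$.*
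3. (Jerrum, Valiant and Vazirani 1986.) *With an NP oracle, such an $I$ exists unconditionally.*

The scheme has three ingredients: tests, a way to find a test containing a given sentence, and an ordered list of tests to pass.

**Tests.** A *form* is an expression
$$\ell(x)=a_0+\sum_{i=1}^4a_i\,x(\theta_i),\qquad a_0,\dots,a_4\in\{-1,0,1\},$$
to be evaluated at a function $x:\mathcal L\to[0,1]$.

Put $\tau=t(n)^3$. Let $S_{e,n}$ be the distribution of forms obtained by running a fixed efficient universal probabilistic machine on program $e$ and input $1^n$ for $\tau$ steps. If no form is output, use a fixed zero form. Every sampler of forms running in time $O(t(n))$ has distribution $S_{e,n}$ for some $e$ and all large $n$. Define
$$\operatorname{loss}_{e,n}(x)=\mathbb E_{\ell\sim S_{e,n}}|\ell(x)|.$$

**Reverse sampling.** Let $m$ be the largest power of two not exceeding $\log_2\log_2(n+3)$. Choose $e\in\{1,\dots,m\}$ and $i\in\{1,\dots,4\}$ uniformly, and draw $\ell\sim S_{e,n}$. Let $\Theta$ be the $i$th sentence of $\ell$.

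Under (a), or with an NP oracle, there is a randomized algorithm $\mathrm{Rev}$, running in time $\mathrm{poly}(\tau)$, such that for large $n$
$$(\Theta,\mathrm{Rev}(\Theta))\ \text{ and }\ (\Theta,(e,\ell,i))\ \text{ have statistical distance at most }1/n.\tag{6}$$
To obtain it, let $g$ read $n\le\tau$ from its input length $N=(2\tau)^2+n$, use its input as the coins of the experiment, and output $\Theta$. This is a single polynomial-time function. Invert it using Fact 3, and recompute $(e,\ell,i)$ from the returned coins. On failure, or on a sentence longer than $\tau$, return a fixed well-formed triple.

**The checklist.** Appendix A uses the random process defining $P^*$ to produce, in polynomial time, an ordered list of at most $m$ pairs $(e,\delta)$ with $e\le m$. Each pair asks that $\operatorname{loss}_{e,n}$ be at most $\delta$. Later entries may conflict with earlier ones, so the algorithm must respect their order.

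> **Algorithm 1: the random function $x_n$.**
>
> Draw the checklist. Set $\eta=1/(8m^2)$, $Q=64m^5$ and $x^0\equiv0$. For $k=0,\dots,Q-1$:
>
> 1. For each $e\le m$, estimate $\operatorname{loss}_{e,n}(x^k)$ from fresh samples to within $1/m$, with failure probability at most $1/(m^2Q)$.
> 2. *Flag* each entry $(e,\delta)$ whose estimate exceeds $\delta+2/m$. If none is flagged, return $x^k$. Otherwise let $(e^*,\delta^*)$ be the first flagged entry.
> 3. Draw one fresh coin string $\rho_k$. For every sentence $\theta$, write $(e,\ell,i)=\mathrm{Rev}(\theta;\rho_k)$, let $a_i$ be the $i$th coefficient of $\ell$, and define
> $$\gamma(\theta)=\mathbf 1\{e=e^*\}\,a_i\operatorname{sgn}\ell(x^k),\qquad x^{k+1}(\theta)=\operatorname{clip}_{[0,1]}\big(x^k(\theta)-\eta\gamma(\theta)\big).$$
>
> Return an $x^k$ with $k<Q$ whose first flagged entry came latest in the checklist.

Step 3 is carried out on demand, so only $e^*$ and $\rho_k$ are stored. Evaluating $x^{k+1}$ at one sentence takes one call to $\mathrm{Rev}$ and five evaluations of $x^k$. Each estimate needs $\mathrm{poly}(m)$ samples. Running the algorithm and evaluating $x_n(\theta)$ therefore takes $5^Q\,\mathrm{poly}(m)=n^{o(1)}$ calls to $\mathrm{Rev}$ and to the samplers.

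Our evaluator accepts with probability $x_n(\theta)$, which is a dyadic rational. It runs in time $\mathrm{poly}(t(n)+|\theta|)$ and defines the approximation scheme
$$M^\circ_n(\theta)=\mathbb E\,x_n(\theta).$$

The main step is to show that so few rounds suffice, although a test may involve exponentially many sentences.

**Lemma 2.** *Let $n$ be large enough that (6) holds and $n\ge16m^2$. Fix the checklist and an initial segment of it. Suppose some $w:\mathcal L\to[0,1]$ satisfies $\operatorname{loss}_{e,n}(w)\le\delta$ for all entries of the segment. Then, with probability at least $1-2/m$, all those entries satisfy*
$$\operatorname{loss}_{e,n}(x_n)\le\delta+3/m.$$

*Proof.* Call round $k$ *productive* if it is reached and, in every round up to and including $k$, the estimates are accurate and the segment contains a flagged entry. This event is determined before $\rho_k$ is drawn. In a productive round,
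$$\operatorname{loss}_{e^*,n}(x^k)-\operatorname{loss}_{e^*,n}(w)\ge1/m.$$

Put $\Phi_k=\mathbb E_\Theta(x^k(\Theta)-w(\Theta))^2\in[0,1]$, and condition on the history before $\rho_k$ in a productive round. Clipping cannot increase the distance to $w(\theta)$, and $|\gamma|\le1$. Therefore
$$\mathbb E_{\rho_k}\Phi_{k+1}\le\Phi_k-2\eta\,\mathbb E_{\rho_k,\Theta}\big[\gamma(\Theta)(x^k-w)(\Theta)\big]+\eta^2.$$
If the two distributions in (6) were equal, the last expectation would be
$$\frac1{4m}\,\mathbb E_{\ell\sim S_{e^*,n}}\Big[\operatorname{sgn}\ell(x^k)\,\big(\ell(x^k)-\ell(w)\big)\Big]
\ge\frac{\operatorname{loss}_{e^*,n}(x^k)-\operatorname{loss}_{e^*,n}(w)}{4m}\ge\frac1{4m^2}.$$
The integrand $\gamma\cdot(x^k-w)$ is bounded by 1 in absolute value, so the error in (6) changes this by at most $2/n$. The expectation is thus at least $\eta$, and $\mathbb E_{\rho_k}\Phi_{k+1}\le\Phi_k-\eta^2$.

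The productive rounds form an initial run. Telescoping shows that their expected number is at most $\eta^{-2}=Q/m$. So all $Q$ rounds are productive with probability at most $1/m$. Some estimate is inaccurate with probability at most $1/m$.

Outside these two events, some round flags no entry of the segment. The returned round then flags none either, and its accurate estimates give the stated bound. ∎

Appendix A completes the proof of Theorem 4.

## 4 Conclusions

Inductive coherence can be satisfied cheaply by a reasoner that is never uncertain. Allowing sampled patterns changes both features. Efficient coherence becomes equivalent to the absence of infinitely-often one-way functions. Any exponential-time reasoner that meets the criterion must assign specific intermediate probabilities to certain decidable claims.

These results have limits. Our digit functions are built for the purpose, and we prove nothing about the digits of $\pi$. We give no rates of convergence. We also do not show unconditionally that a sample coherent scheme can run in deterministic exponential time. One does if $\mathsf P=\mathsf{NP}$, by Theorem 4 and deterministic approximation of acceptance probabilities.

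Some hardness assumption is needed for Theorem 1 to force uncertainty on an existing scheme. If $\mathsf{EXP}=\mathsf{BPP}$, a sampler can compute the first bits of $F$ itself, and every sample coherent scheme has $\lambda_{n,j}\to1$.

Two questions remain. Which naturally occurring computations have enough local structure for coherence to determine their probabilities? And how quickly can the errors of an efficient scheme tend to zero?

## Appendix A: Proof that $M^\circ$ Is Sample Coherent, and Remaining Proofs

We first recall $P^*$. Let $U$ be the universal machine of GFDS. It reads a self-delimiting program from an infinite bitstring $b$ and enumerates a set $U(b)$ of sentences. Given $\mathbf b=(b_1,b_2,\dots)$, start with $T$ and add each $U(b_i)$ in turn if doing so preserves consistency. Call the result $T^*_{\mathbf b}$.

Call $\mathbf b$ *rich* if every finite string is a prefix of some $b_i$. Independent uniform bitstrings are almost surely rich. For rich $\mathbf b$, every singleton set of sentences is considered, so $T^*_{\mathbf b}$ is complete and consistent. Write $W_{\mathbf b}:\mathcal L\to\{0,1\}$ for its truth assignment. Then $P^*(\theta)=\mathbb E\,W_{\mathbf b}(\theta)$.

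Only finitely many sentences occur in the support of $S_{e,n}$. For rational $\delta$, we can therefore compute a Boolean combination $\sigma_{e,\delta,n}$ of them that holds under a truth assignment $W$ exactly when $\operatorname{loss}_{e,n}(W)\le\delta$. For each triple $R=(e,\delta,N)$, let $\pi_R$ be a program for $U$ that enumerates
$$\Gamma_R=\{\sigma_{e,\delta,n}:n\ge N\}.$$
Choose these programs computably in $R$, with none a prefix of another.

The checklist at stage $n$ is built as follows.

1. For $i=1,\dots,m$ in order, run $n$ steps of a fixed exhaustive search for a contradiction from $T$, $U(b_i)$ and the sets kept earlier. Keep $b_i$ if none is found.
2. Enumerate the pairs $(R,\pi_R)$ for $n$ steps.
3. Go through the kept strings in order. If $b_i$ begins with an enumerated $\pi_{(e,\delta,N)}$, where $e\le m$ and $N\le n$, append $(e,\delta)$.

This takes polynomial time and reads polynomially many bits of $\mathbf b$. Algorithm 1 draws those bits uniformly.

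**Lemma 3.** *Let $\mathbf b$ be rich, and let $\delta>\limsup_n\operatorname{loss}_{e,n}(W_{\mathbf b})$ be rational. For all large $n$, the checklist has an initial segment that contains $(e,\delta)$ and whose entries are all satisfied by $W_{\mathbf b}$.*

*Proof.* For some $N$, the triple $R=(e,\delta,N)$ has $\Gamma_R\subseteq T^*_{\mathbf b}$. Some $b_i$ begins with $\pi_R$. The process defining $T^*_{\mathbf b}$ accepts this string, because $\Gamma_R$ and the theory built so far both lie in the consistent set $T^*_{\mathbf b}$.

For all large $n$, step 1 makes the same decisions about $b_1,\dots,b_i$ as that process. This follows by induction on the index: once the earlier decisions are correct, a contradiction is eventually found if and only if one exists.

Take the segment contributed by $b_1,\dots,b_i$. It eventually contains $(e,\delta)$. Each of its entries $(e',\delta')$ comes from a set $\Gamma_{(e',\delta',N')}\subseteq T^*_{\mathbf b}$ with $N'\le n$. Thus $W_{\mathbf b}$ satisfies $\sigma_{e',\delta',n}$, as required. ∎

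**Lemma 4.** *Assume (6) holds for all large $n$. Then $M^\circ$ approximates $P^*$ and is sample coherent against time $t$.*

*Proof.* Fix a rich $\mathbf b$. Forms are bounded by 5 in absolute value, and $m\to\infty$. Lemmas 2 and 3 therefore show that every sequence of forms $\ell_n$ sampled in time $O(t(n))$ satisfies
$$\limsup_n\mathbb E\big[\,|\ell_n(x_n)|\ \big|\ \mathbf b\big]\le\limsup_n\mathbb E\big[\,|\ell_n(W_{\mathbf b})|\ \big|\ \mathbf b\big].\tag{7}$$
Here the sampler's coins are independent of those of Algorithm 1.

*The limit and condition 1.* For fixed $\theta$, apply (7) to the form $x(\theta)-W_{\mathbf b}(\theta)$. This gives
$$\mathbb E\big[\,|x_n(\theta)-W_{\mathbf b}(\theta)|\ \big|\ \mathbf b\big]\to0.\tag{8}$$
Averaging over $\mathbf b$, bounded convergence yields $M^\circ_n(\theta)\to P^*(\theta)$. In particular, $M^\circ_n(\bot)\to0$.

*Condition 3.* Use the form $\ell_n(x)=x(\phi_n)+x(\psi_n)+x(\chi_n)-1$. It vanishes at $W_{\mathbf b}$ whenever the triple is a provable partition, so the right side of (7) is zero. Averaging over $\mathbf b$ and applying Jensen's inequality gives $\mathbb E|\ell_n(M^\circ_n)|\to0$.

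*Condition 2.* The values $W_{\mathbf b}(\phi_n)$ almost surely increase to a limit $Z$, which depends on $\mathbf b$ and the sampler's tape. Fix $k$, and apply (7) to $x(\phi_n)-x(\phi_k)$. The sentence $\phi_k$ has finitely many possible values, so (8) also applies to it. The triangle inequality gives
$$\limsup_n\mathbb E\big[\,|x_n(\phi_n)-Z|\ \big|\ \mathbf b\big]\le2\,\mathbb E\big[\,|W_{\mathbf b}(\phi_k)-Z|\ \big|\ \mathbf b\big].$$
The right side tends to zero as $k\to\infty$. Averaging over $\mathbf b$ and applying Jensen's inequality shows that $M^\circ_n(\phi_n)$ converges in mean to $\mathbb E_{\mathbf b}Z$. ∎

*Proof of Theorem 4.* Lemma 4 and the running-time analysis prove that (a) implies (c). They also prove the NP-oracle assertion. Taking $t(n)=n$ shows that (c) implies (b).

Suppose $M$ witnesses (b) and that (a) fails. Take $G$ from Fact 3. Let $\theta_y$ say that exhaustive search finds $y$ in the range of $G$. Choose an integer $c$ so large that, with $k=\lfloor n^{1/c}\rfloor$, both of the following samplers run in time $O(n)$.

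- Draw a uniform $k$-bit seed, let $y$ be its image under $G$, and output $(\theta_y,\bot,\bot)$.
- Draw a uniform $y\in\{0,1\}^{2k}$ and output $(\theta_y,\top,\bot)$.

The first triple is always a provable partition. The second is one with probability at least $1-2^{-k}$. We have $M_n(\bot)\to0$, and the partition $(\top,\bot,\bot)$ gives $M_n(\top)\to1$. Hence $\mathbb E\,M_n(\theta_y)$ tends to 1 in the first experiment and to 0 in the second.

Running the evaluator on $(1^{k^c},\theta_y)$ thus distinguishes the output of $G$ from uniform in polynomial time, with advantage tending to 1. This contradicts Fact 3. ∎

*Proof of Proposition 1.* Fix the computable rich list in which $b_i$ is the $i$th binary string followed by zeros. Run every test program with all coins set to zero, so that each $S_{e,n}$ is a single form. Define the losses and the checklist accordingly. Lemma 3 is unchanged.

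At most $4m$ sentences occur in $S_{1,n},\dots,S_{m,n}$. Try all assignments of 0 and 1 to them, giving every other sentence the value 0. Let $M_n$ be the first assignment that satisfies a longest initial segment of the checklist. There are at most $2^{4m}$ assignments, so this takes time $\mathrm{poly}(t(n)+|\theta|)$.

The restriction of $W_{\mathbf b}$ is among the assignments tried. By Lemma 3, inequality (7) therefore holds with $x_n=M_n$ for every deterministic polynomial-time sequence of forms. The proof of Lemma 4, with no averaging, gives the three conditions of inductive coherence. ∎

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6.

Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Babai, L., L. Fortnow and C. Lund (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1.

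Barak, B., S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin (2016). A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*.

Demski, A. (2012). Logical prior probability. *Artificial General Intelligence*.

Garrabrant, S., et al. (2015). Asymptotic logical uncertainty and the Benford test. arXiv:1510.03370.

Garrabrant, S., T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor (2016). Logical induction. arXiv:1609.03543.

Garrabrant, S., B. Fallenstein, A. Demski and N. Soares (2016). Inductive coherence. arXiv:1604.05288.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* 48.

Håstad, J., R. Impagliazzo, L. Levin and M. Luby (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28.

Hirahara, S., and M. Nanashima (2023). Learning in Pessiland via inductive inference. *FOCS*; ECCC TR23-100.

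Impagliazzo, R., and L. Levin (1990). No better ways to generate hard NP instances than picking uniformly at random. *FOCS*.

Impagliazzo, R., and M. Luby (1989). One-way functions are essential for complexity based cryptography. *FOCS*.

Jerrum, M., L. Valiant and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

Kato, T. (2026). Sharp and stable label-free calibration certificates from logical coherence. arXiv:2610.21567.

Klivans, A., and D. van Melkebeek (2002). Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing* 31.

Kosoy, V. (2016). Optimal polynomial-time estimators: A Bayesian notion of approximation algorithm. arXiv:1608.04112.

Paleka, D., et al. (2025). Consistency checks for language model forecasters. *ICLR*; arXiv:2412.18544.

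Parnas, M., and D. Ron (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science* 381.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.

Sudan, M., L. Trevisan and S. Vadhan (2001). Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences* 62.
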